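# The price of dependence in the two-to-infinity norm: a Davis–Kahan theorem for martingale errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds on the two-to-infinity distance between population and sample singular vectors rely on independence of the errors. We determine what happens when independence is replaced by the martingale difference property. Let $\epsilon$ be the noise-to-signal ratio in the spectral norm. The SVD then incurs an additional error whose worst-case order is exactly $\epsilon^3$. If the rows of the error matrix are martingale differences, no estimator can avoid this term. If the entries are martingale differences, revealed in any adaptive order and with unknown conditional laws, the term can be removed: a Bethe-corrected spectral estimator has the same first-order expansion as under independence, for dense and for sparse matrices. Together, these results give the minimax rates under four levels of dependence. In particular, the signal needed for perfect spectral clustering rises from $\sqrt{n\log n}$ to $n^{2/3}$, and the correction restores the classical threshold with its constant.

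## I. Introduction

### A. Problem formulation and review of the results

Let $X=UDV^T\in\mathbb R^{n\times m}$ have rank $r$ and singular values $d_1\ge\dots\ge d_r>0$. One observes $\widehat X=X+\Xi$. Clustering, factor analysis and matrix completion require an accurate estimate of every row of $U$. The natural loss is therefore the largest row norm of $\widehat U-UW$, where $W$ is an aligning rotation.

For orientation, take $n=m$, $r=1$, errors of size $\sigma$, and singular vectors with entries at most $\mu_n=3\sqrt{\log n/n}$ in absolute value. Put
$$\epsilon=\sigma\sqrt n/d_r,\qquad \varphi=\sigma\sqrt{\log n}/d_r .$$
Pensky [1], extending [2], gives two kinds of bounds for the SVD. The basic deterministic bound has order $\varphi+\epsilon^2$. With independent rows, a leave-one-out argument improves it to $\varphi$. Since $\varphi=\epsilon\sqrt{\log n/n}$, the two can differ by a power of $n$.

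A central aim of [1] is a theory that does not need independent entries. This raises the question of how much accuracy is really lost with independence. The standard intermediate assumption is that each error has mean zero given the past. It allows volatility that reacts to earlier shocks, and measurement effort that reacts to earlier data. Leave-one-out arguments break down here, because one row may influence the law of all later ones. Table 1 gives the answer.

**Table 1.** Two-to-infinity risk, up to constant factors (Theorem 4).

| Sub-Gaussian errors | SVD | Best estimator |
|---|---|---|
| Independent rows | $\varphi$ | $\varphi$ |
| Martingale entries | $\varphi+\epsilon^3$ | $\varphi$ |
| Martingale rows | $\varphi+\epsilon^3$ | $\min(\varphi+\epsilon^3,\mu_n)$ |
| Arbitrary dependence | $\varphi+\epsilon^2$ | $\min(\varphi+\epsilon^2,\mu_n)$ |

The upper bounds for the SVD in the first and last lines are those of [1]. The cap $\mu_n$ is the risk of the zero estimator. Our contributions are as follows.

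1. For martingale entries, we prove that a corrected spectral estimator satisfies the row-wise linear expansion known for independent entries [3]. The result holds for any rank, and for sparse matrices with $C\log n$ observations per row.
2. We show that the SVD does not have this property, and that its excess error has order exactly $\epsilon^3$.
3. For martingale rows, we prove that the cubic term is an information-theoretic barrier.
4. We derive the resulting thresholds for perfect spectral clustering and for inference on weak factors.

Sections II and III treat symmetric and non-symmetric matrices. Section IV contains the lower bounds and Section V the applications. Section VI compares the results with earlier work, and Section VII contains the proofs.

### B. Notations

We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral, Frobenius and maximum-entry norms. The largest $\ell_2$ and $\ell_1$ norms of a row are $\|A\|_{2,\infty}$ and $\|A\|_{1,\infty}$. Put $\epsilon_U=\|U\|_{2,\infty}$. Whenever an estimator $\bar U$ is compared with $U$, the matrix $W$ is the orthogonal polar factor of $U^T\bar U$.

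Let $\mathbf e_j$ be the coordinate vectors. For a pair $e=\{j,k\}$ with $j\neq k$, put
$$S_e=\mathbf e_j\mathbf e_k^T+\mathbf e_k\mathbf e_j^T,\qquad I_e=\mathbf e_j\mathbf e_j^T+\mathbf e_k\mathbf e_k^T .$$
A random vector $\xi$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. The number $\tau>0$ is fixed, the constants $c,C$ depend on $\tau$ only, and the dimensions are sufficiently large.

## II. A Davis–Kahan theorem for martingale errors: symmetric case

Let $Y=U\Lambda U^T\in\mathbb R^{n\times n}$ have rank $r$, and let $\widehat Y=Y+\mathcal E$ be symmetric. Denote by $\lambda$ the smallest modulus of a nonzero eigenvalue of $Y$. Put $\kappa=\|Y\|/\lambda$ and $\ell=\log n$.

The sharp bound in [1, Theorem 3] uses the following condition, which looks weaker than independence of the entries.

**Proposition 1.** *Suppose that, for every $l$, row $l$ of $\mathcal E$ is independent of the entries outside row and column $l$. Then the entries $\mathcal E(j,k)$, $j\le k$, are mutually independent.*

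We use instead a condition that does allow dependence.

**Assumption A1.** There are a filtration $(\mathcal F_t)$ and an enumeration $e_1,\dots,e_T$ of the $T=n(n-1)/2$ off-diagonal pairs such that $e_t$ is $\mathcal F_{t-1}$-measurable, $\mathcal E(e_t)$ is $\mathcal F_t$-measurable, and
$$\mathbb E[\mathcal E(e_t)\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\mathcal E(e_t)^2\mid\mathcal F_{t-1}]\le\sigma^2,\qquad|\mathcal E(e_t)|\le b .$$
The diagonal of $\mathcal E$ is arbitrary, subject to $|\mathcal E(j,j)|\le\sigma$.

Let $\mathcal E_t=\sum_{u\le t}\mathcal E(e_u)S_{e_u}$, and let $s\ge\sigma\sqrt n+b$ be any number such that
$$\mathbb P\{\max_t\|\mathcal E_t\|>s\}\le n^{-\tau}.$$
By Lemma 2(b) below, one can always take $s=C(\sigma\sqrt{n\ell}+b\ell)$. Define
$$L=s+\big(s\sigma\sqrt{n\ell}\big)^{1/2}+b\ell,\qquad \epsilon_0=\frac s\lambda,\qquad\epsilon_*=\frac L\lambda,\qquad\varphi=\frac{\sigma\sqrt{r\ell}+b\ell\,\epsilon_U}{\lambda}.\tag{1}$$

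For a symmetric, possibly complex, matrix $A$ with off-diagonal entries of modulus less than one, the *Bethe matrix* [10], [11] is
$$\mathcal B(A)=I-A+\mathcal C(A),\qquad \mathcal C(A)=\sum_{e}\frac{A(e)^2I_e-A(e)^3S_e}{1-A(e)^2}.\tag{2}$$

**Algorithm 1 (corrected spectral estimator).**

1. Find the $r$ real numbers $z$ of largest modulus at which $\mathcal B(\widehat Y/z)$ is singular, counting each with the dimension of its kernel.
2. Return an orthonormal basis $\widetilde U$ of the sum of these kernels.

The algorithm uses only $\widehat Y$ and $r$. It needs neither the order of the observations nor their variances. The eigenvalues of $z\mathcal B(\widehat Y/z)$ increase with $z$ in the relevant range, so the roots can be found by bisection.

**Theorem 1.** *Let A1 hold, $\|Y\|_\infty\le\sigma$ and $\epsilon_*\le c$. With probability at least $1-Cn^{-\tau}$, one has $\|\mathcal EU\Lambda^{-1}\|_{2,\infty}\le C\varphi$ and*
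$$\big\|\widetilde U-(U+\mathcal EU\Lambda^{-1})W\big\|_{2,\infty}\le C\big[(\epsilon_*+\epsilon_U)\varphi+\kappa\,\epsilon_*^2\,\epsilon_U\big].$$

Let $\widehat U$ consist of the eigenvectors of $\widehat Y$ for its $r$ eigenvalues of largest modulus.

**Theorem 2.** *Let A1 hold and $\epsilon_*\le c$. With probability at least $1-Cn^{-\tau}$,*
$$\big\|\widehat U-(U+\mathcal EU\Lambda^{-1})W\big\|_{2,\infty}\le C\big[(\epsilon_*+\epsilon_U)\varphi+\epsilon_*^2\,\epsilon_U+\epsilon_0^3\big].$$

The last term carries no factor of order $n^{-1/2}$. It comes from the part $\mathcal E\,\mathrm{diag}(\mathcal E^2)\,U$ of $\mathcal E^3U$. Under A1, the variance of row $j$ may follow the sign of $\mathcal E(i,j)$, so the sum over $j$ need not cancel. The correction (2) removes this effect at every order.

**Remark 1 (sparse matrices).** Let responses bounded by one have conditional means $Y(e)$. Suppose each is observed with an adaptively chosen probability at least $p$, and is divided by that probability. Then A1 holds with $\sigma^2=1/p$ and $b=2/p$. If $r$ and $\kappa$ are bounded, $\lambda\asymp n$ and $\epsilon_U\asymp n^{-1/2}$, Theorem 1 applies as soon as $np\ge C\log n$. It gives the error $C\epsilon_U\sqrt{\log n/(np)}$.

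## III. A Davis–Kahan theorem for martingale errors: non-symmetric case

Return to $\widehat X=X+\Xi$. The four lines of Table 1 correspond to the following assumptions.

**Assumption A2.** The rows of $\Xi$ are independent and $\sigma$-sub-Gaussian.

**Assumption A3.** The entries of $\Xi$ are revealed one at a time in a predictable order, as in A1. Each is $\sigma$-sub-Gaussian given the past.

**Assumption A4.** Each row of $\Xi$ is $\sigma$-sub-Gaussian given the preceding rows.

**Assumption A5.** The matrix $\Xi$ is $\sigma$-sub-Gaussian as a vector in $\mathbb R^{nm}$.

Each of A2–A4 implies A5. Under A4, the entries of a row may be conditionally correlated.

To define $\widetilde U$, apply Algorithm 1 with rank $2r$ to the dilation $\begin{pmatrix}0&\widehat X\\\widehat X^T&0\end{pmatrix}$. The resulting space is the direct sum of a subspace of $\mathbb R^n$ and a subspace of $\mathbb R^m$. Let $\widetilde U$ be an orthonormal basis of the first. In this section, put
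$$\ell=\log(n+m),\quad\epsilon=\frac{\sigma\sqrt{n+m}}{d_r},\quad\varphi=\frac{\sigma\sqrt{r\ell}}{d_r},\quad\mu=\max(\epsilon_U,\epsilon_V),\quad\kappa=\frac{d_1}{d_r},$$
$$R=(\epsilon\ell^{1/4}+\mu)\varphi+\epsilon^2\sqrt\ell\,\mu .$$

**Theorem 3.** *Let $\epsilon\ell^{1/4}\le c$ and $\mu\le1/\ell$. Each of the following holds with probability at least $1-C(n+m)^{-\tau}$, together with $\|\Xi VD^{-1}\|_{2,\infty}\le C\varphi$.*

*(a) If A3 holds and $\|X\|_\infty\le\sigma$, then*
$$\|\widetilde U-(U+\Xi VD^{-1})W\|_{2,\infty}\le C\kappa R .$$

*(b) If A3 or A4 holds, the leading left singular vectors $\widehat U$ of $\widehat X$ satisfy*
$$\|\widehat U-(U+\Xi VD^{-1})W\|_{2,\infty}\le C(R+\epsilon^3).$$

## IV. Lower bounds and minimax rates

In this section, $n=m$ and $r=1$. For a signal level $\lambda$, put $\epsilon=\sigma\sqrt n/\lambda$ and $\varphi=\sigma\sqrt{\log n}/\lambda$. The cubic term already appears when a negative first shock makes a column more volatile.

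**Proposition 2.** *Let $X=\lambda uv^T$, where $u\in\{\pm n^{-1/2}\}^n$, $u(1)>0$ and $v=n^{-1/2}1_n$. Let the first row of $\Xi$ have independent $N(0,\sigma^2)$ entries. Given this row, let the other entries be independent centered Gaussians. Their variance in column $j$ is $\sigma^2$ if $\Xi(1,j)<0$, and $\sigma^2/2$ otherwise. Then A3 and A4 hold. If $\epsilon\to0$, the leading left singular vector, signed so that $u^T\hat u\ge0$, satisfies*
$$\hat u(1)=u(1)-\big((8\pi)^{-1/2}+o_P(1)\big)\epsilon^3+O_P(\epsilon/\sqrt n).$$

Let $\mathcal X$ be the set of matrices $d\,uv^T$, where $\lambda/2\le d\le2\lambda$ and $u,v$ are unit vectors with $\|u\|_\infty,\|v\|_\infty\le\mu_n$. The *risk* of an estimator $\bar u$ over a class of errors is the infimum of those $\delta$ for which
$$\mathbb P\{\min_\pm\|\bar u\mp u\|_\infty>\delta\}\le1/4$$
for every $X\in\mathcal X$ and every error law in the class. Estimators may depend on $\sigma$ and $\lambda$.

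**Theorem 4.** *Let $\epsilon\le(\log n)^{-1/2}$. Under A2, A3, A4 and A5, the risk of the SVD and the minimax risk are given, up to absolute constants, by the respective lines of Table 1. The lower bounds $\min(\epsilon^3,\mu_n)$ under A4 and $\min(\epsilon^2,\mu_n)$ under A5 hold even for estimating the single number $|u(1)|$.*

## V. Perfect spectral clustering and inference on weak factors

### A. Thresholds for perfect spectral clustering

Let $n=m$ and $X=\lambda uv^T$, with $u\in\{\pm n^{-1/2}\}^n$ and $\|v\|_\infty=O(n^{-1/2})$. The rows form two clusters, which are estimated by the signs of a singular vector.

**Corollary 1.** *The following hold with probability tending to one.*

*(a) Under A3 or A4, the signs of $\hat u$ give perfect clustering if $\lambda\gg\sigma n^{2/3}$.*

*(b) In the model of Proposition 2, they do not if $\sigma\sqrt n\ll\lambda\ll\sigma n^{2/3}$.*

*(c) Under A3 with $\|X\|_\infty\le\sigma$, the signs of $\tilde u$ give perfect clustering if $\lambda^2\ge(2+\delta)\sigma^2n\log n$ for a fixed $\delta>0$.*

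The constant 2 cannot be improved by any method, even for independent Gaussian errors [19].

### B. Inference on weak factors

**Corollary 2.** *Let A3 hold, with $n\asymp m$, bounded $r$ and $\kappa$, $\mu=O(\sqrt{\ell/n})$, $\|X\|_\infty\le\sigma$ and $\epsilon\ell\to0$. Fix $i$, and let $\sigma_{ij}^2$ be the conditional variance of $\Xi(i,j)$ when it is revealed. Suppose that $\sigma^{-2}\sum_j\sigma_{ij}^2V(j,:)^TV(j,:)$ converges in probability to a non-random matrix $\Sigma$. Then*
$$\sigma^{-1}\big[(\widetilde UW^T-U)D\big](i,:)\Rightarrow N(0,\Sigma).$$

In a factor model, rows are time periods and $U$ holds the factors. Their strength is usually written $d_r^2\asymp\sigma^2n^{1+a}$ with $0<a<1$, so that $\epsilon\asymp n^{-a/2}$. For martingale rows, Theorem 4 has two consequences:

- If $a\le1/3$, no method estimates each $\sqrt n\,u(i)$ consistently.
- If $a<1/2$, no method attains the usual rate $\sigma/d_r$ for each $u(i)$.

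If the errors within a period are conditionally independent, the SVD still meets both barriers, by Proposition 2. Corollary 2, however, applies for every $a>0$.

## VI. Comparison with the existing results

The expansion in Theorem 1 was established for the SVD under independent entries by Abbe, Fan, Wang and Zhong [3]; see [4] for a survey. Its extensions in [1], [5], [6] retain independence between rows or between blocks. The bias caused by a non-random variance profile is studied in [14]. In Proposition 2, the bias arises because the profile is correlated with the errors themselves.

The upper bounds for the SVD are the easy part of this paper. For well-conditioned signals, the order $\epsilon^3$ can also be obtained by evaluating the quantities in the deterministic Theorem 6 of [1]. The main new results are Theorem 1 and the cubic lower bounds.

For weak factors, Bai and Ng [7] prove asymptotic normality of principal components under weak dependence when $a>1/2$. The papers [8], [9] reach weaker factors by leave-one-out arguments, under more specific dependence structures. Theorem 4 shows that some such structure is necessary, since the martingale property of the rows is not enough.

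The matrix (2) comes from the theory of graph zeta functions [10], and was proposed as a spectral method in [11]. Its analyses, and those of the related non-backtracking operator, concern weak recovery with independent entries [12], [13]. We know of no earlier use of it against dependence. Following a resolvent as an approximate martingale is an idea from dynamical proofs of local laws, such as [15]. The pathwise maximal inequality that we use is from [16].

Two simpler devices solve parts of the problem. Random rounding of bounded entries to two values makes them independent, but raises the noise level from $\sigma$ to $b$. This costs a factor $\sqrt{\log n}$ for Gaussian errors, and much more for sparse matrices. Lloyd iterations [20] can repair discrete labels, but do not estimate a general $U$. Accordingly, Corollary 1(b) concerns the spectral method only.

We assume throughout that the signal has exact low rank and exceeds the spectral norm of the noise. The very unbalanced regime treated by hollowing in [1] is not covered.

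## VII. Proofs of the main statements

### A. Proofs of statements in Section II

**Proof of Proposition 1.** Take any family of at least two positions $\{j,k\}$, $j\le k$. Some index $l$ belongs to some of these positions but not to all. By hypothesis, this splits the family into two nonempty independent parts. Induction on the size of the family completes the proof. ∎

We use two elementary bounds. If the entries of $A$ and $A+A'$ have modulus at most $1/2$, then
$$\|\mathcal C(A)\|\le\|\mathcal C(A)\|_{1,\infty}\le2\|A\|_{2,\infty}^2,\tag{P.1}$$
$$\|\mathcal C(A+A')-\mathcal C(A)\|_{1,\infty}\le C\|A'\|_{2,\infty}\big(\|A\|_{2,\infty}+\|A'\|_{2,\infty}\big).\tag{P.2}$$
The next statement replaces the leave-one-out argument.

**Proposition 3.** *Let A1 hold and put $G(w)=\mathcal B(w\mathcal E_T)^{-1}$ for $w\in\mathbb C$. There is a constant $c_1>0$ such that, with probability at least $1-2n^{-\tau}$, one has $\|\mathcal E_T\|\le s$ and*
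$$\max_{|w|=c_1/L}\|G(w)U\|_{2,\infty}\le C\big(\epsilon_U+\sigma\sqrt{r\ell}/L\big).$$

**Proof.** Fix $w$ with $|w|=c_1/L$, and put
$$\eta=|w|s,\qquad\alpha=|w|\sigma\sqrt{n\ell},\qquad\beta=|w|b .$$
By (1) and $s\ge\sigma\sqrt n$,
$$\eta\le c_1,\qquad\alpha\eta\le c_1^2,\qquad\beta\ell\le c_1,\qquad\alpha\le c_1\sqrt\ell.\tag{P.3}$$
In this proof, the constants $C$ do not depend on $c_1$, which is chosen last.

*Step 1: a stopping time.* Let $G_t=\mathcal B(w\mathcal E_t)^{-1}$ and $K_t=G_t-I$. Let $g_t$ be the vector of diagonal entries of $K_t$. For a sequence of matrices $P_u$ with $n$ rows, define the vector of running maxima by
$$P^*_t(j)=\max_{u\le t}\|P_u(j,:)\| .$$
Put $\mathcal A=\{\mathbf e_1,\dots,\mathbf e_n,U/\sqrt r\}$ and $h=2\epsilon_U+C_1\alpha\sqrt{r/n}$. Consider the following conditions, all of which hold at $t=0$:

- (a) $\|\mathcal E_t\|\le s$;
- (b) $\|(KA)^*_t\|\le1$ for every $A\in\mathcal A$;
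- (c) $\|g^*_t\|\le\sqrt\ell$;
- (d) $\|G_tU\|_{2,\infty}\le h$.

Running maxima are needed because the adaptive order may visit a row at the moment when it is largest.

Let $\theta$ be the first time at which a condition fails, with $\theta=T$ if none does. For $t\le\theta$ we have $\|\mathcal E_t\|\le s+b\le2s$. By (P.1), $G_t$ exists and $\|K_t\|\le4\eta$. We show that (b)–(d) hold at time $\theta$ with probability at least $1-n^{-\tau-1}$.

*Step 2: revealing one entry.* Let $t\le\theta$, $e_t=\{j,k\}$ and $x=w\mathcal E(e_t)$. Write $G=G_{t-1}$ and $K=K_{t-1}$. Step $t$ subtracts the block $(xS-x^2I)/(1-x^2)$ from the Bethe matrix on the coordinates $e_t$, where $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $x\ne0$, the inverse of this block is $I+S/x$. The Woodbury identity gives
$$G_t-G=G(:,e_t)\,\Gamma_t\,G(e_t,:),\qquad\Gamma_t=\big(S/x-K(e_t,e_t)\big)^{-1}.$$
Explicitly, and also for $x=0$,
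$$\Gamma_t=\frac1{(1-xK_{jk})^2-x^2K_{jj}K_{kk}}\begin{pmatrix}x^2K_{kk}&x(1-xK_{jk})\\x(1-xK_{jk})&x^2K_{jj}\end{pmatrix}.$$
Consequently,
$$|\Gamma_t(j,j)|\le C|x|^2|K_{kk}|,\qquad|\Gamma_t(j,k)-x|\le C|x|^2\big(|K_{jk}|+|K_{jj}||K_{kk}|\big).\tag{P.4}$$
For the ordinary resolvent, the first bound would contain $G_{kk}\approx1$ in place of $K_{kk}$. This difference is the gain from the correction.

*Step 3: bilinear sums.* Let $p_t,q_t$ be predictable matrices with $n$ rows, and write $p^*=p^*_\theta$, $q^*=q^*_\theta$. Suppose that, almost surely,
$$\|p^*\|\,\|q^*\|\le a_2,\qquad\|p^*\|_\infty\|q^*\|_\infty\le a_\infty ,$$
for non-random $a_2,a_\infty$. Put
$$J_t=1\{t\le\theta\}\sum_{j,k\in e_t}\Gamma_t(j,k)\;p_t(j,:)\circ q_t(k,:),$$
where $\circ$ is either the bilinear dot product or the product of a scalar and a vector.

Let $g^*_j$ and $K^*_{jk}$ be the maxima of $|g_t(j)|$ and $|K_t(j,k)|$ over $t<\theta$. By (b) and (c), $\|K^*\|_F\le\sqrt n$ and $\|g^*\|\le\sqrt\ell$. Each pair is revealed once, and $x$ has conditional mean zero. Thus (P.4) and the Cauchy–Schwarz inequality give
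$$\begin{aligned}\sum_t\|\mathbb E[J_t\mid\mathcal F_{t-1}]\|&\le C|w|^2\sigma^2\sum_{j\ne k}\big[g^*_kp^*_jq^*_j+(K^*_{jk}+g^*_jg^*_k)p^*_jq^*_k\big]\\&\le C\frac{\alpha^2}{n\ell}\big(\sqrt{n\ell}+\sqrt n+\ell\big)a_2\;\le\;\frac{C\alpha a_2}{\sqrt n}.\end{aligned}\tag{P.5}$$
Similarly,
$$\sum_t\mathbb E[\|J_t\|^2\mid\mathcal F_{t-1}]\le C|w|^2\sigma^2\sum_{j\neq k}\big[(p^*_jq^*_k)^2+(\beta g^*_kp^*_jq^*_j)^2\big]\le\frac{C\alpha^2a_2^2}{n\ell}.\tag{P.6}$$
Also $\|J_t\|\le C\beta a_\infty$. Apply Lemma 2(a) to the centered increments. With probability at least $1-n^{-\tau-3}$,
$$\Big\|\sum_tJ_t\Big\|\le C\big(\alpha a_2/\sqrt n+\beta\ell\,a_\infty\big).\tag{P.7}$$

*Step 4: condition (d).* The increments of row $i$ of $G_tU$ are the $J_t$ with $p_t=G_{t-1}\mathbf e_i$ and $q_t=G_{t-1}U$. By (b) and (d) before time $\theta$, we may take $a_2=4\sqrt r$ and $a_\infty=2h$. Hence
$$\|G_\theta U\|_{2,\infty}\le\epsilon_U+C\alpha\sqrt{r/n}+Cc_1h\le h,$$
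provided $C_1=2C$ and $c_1$ is small.

*Step 5: condition (b).* Fix $A\in\mathcal A$ and let $y_t=K_tA$, so that $\|y_\theta\|_F\le4\eta$. Lemma 3 gives predictable matrices $b_t$ with $\|b_t(j,:)\|\le y^*_{t-1}(j)$ and
$$\|y^*_\theta\|^2\le8\eta\|y^*_\theta\|+2\Big|\sum_{t\le\theta}\langle b_t,y_t-y_{t-1}\rangle\Big| .$$
The summands are the $J_t$ with $p_t=G_{t-1}\bar b_t$ and $q_t=G_{t-1}A$, where the bar is complex conjugation. For $t\le\theta$ we have $\|b_t\|_F\le1$, so $p^*_j\le y^*_{\theta-1}(j)+4\eta$. We may therefore take $a_2=2(1+4\eta\sqrt n)$ and $a_\infty=4$.

By (P.7) and (P.3), the sum is at most $C(\alpha/\sqrt n+\alpha\eta+\beta\ell)\le Cc_1$. Thus $\|y^*_\theta\|^2\le8c_1\|y^*_\theta\|+Cc_1$, which gives (b) for small $c_1$.

*Step 6: condition (c).* Let $\Delta g_t=1\{t\le\theta\}(g_t-g_{t-1})$. Its $i$-th coordinate is the $J_t$ with $p_t=q_t=G_{t-1}\mathbf e_i$, for which $a_2=4$. By (P.5), and by (P.6) summed over $i$,
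$$\sum_t|\mathbb E[\Delta g_t(i)\mid\mathcal F_{t-1}]|\le\frac{C\alpha}{\sqrt n}\quad\text{for each }i,\qquad\sum_t\mathbb E[\|\Delta g_t\|^2\mid\mathcal F_{t-1}]\le\frac{C\alpha^2}{\ell}.$$
Also $\|\Delta g_t\|\le C\beta$, since $\|G_t-G_{t-1}\|_F\le C\beta$. Lemma 2(a) yields
$$\|g_\theta\|\le C(\alpha+\beta\ell)\le Cc_1\sqrt\ell .$$

For $t\le\theta$, the weights $b_t$ of Lemma 3 are bounded coordinatewise by $g^*_{\theta-1}$, whose norm is at most $\sqrt\ell$. The same three estimates therefore give
$$\Big|\sum_t\langle b_t,\Delta g_t\rangle\Big|\le C\sqrt\ell\,(\alpha+\beta\ell)\le Cc_1\ell .$$
Each of the last two bounds fails with probability at most $n^{-\tau-3}$. Lemma 3 now gives $\|g^*_\theta\|^2\le Cc_1\sqrt\ell\,\|g^*_\theta\|+Cc_1\ell$, which implies (c).

*Step 7: conclusion.* Steps 4–6 use $O(n)$ events. If all of them hold and $\max_t\|\mathcal E_t\|\le s$, then no condition fails at $\theta$. Hence $\theta=T$ and $\|G(w)U\|_{2,\infty}\le h$.

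Apply this to $n$ equally spaced points of the circle. By (P.1), $G$ is analytic with norm at most 2 on the disc of twice the radius. Passing to the whole circle therefore costs $C/n\le C\epsilon_U$. ∎

The passage from resolvents to eigenvectors is deterministic.

**Lemma 1.** *Let $F(w)=\sum_{l\ge0}F_lw^l$, with $F_0=I$, $F_1=\mathcal E$ and $\|F_l\|\le(Cs)^l$. Suppose that real numbers $z_k$ with $|z_k|\ge\lambda/2$ and a real matrix $Q=(q_1,\dots,q_r)$ satisfy*
$$q_k=z_k^{-1}F(1/z_k)Yq_k,\qquad\|Q^TQ-I\|\le C\epsilon_0^2 .$$
*Let $\epsilon_0\le c$, and put $\zeta=\epsilon_0^2+\|U^T\mathcal EU\|/\lambda$. Then every orthonormal basis $\bar U$ of the range of $Q$ satisfies $\|(I-UU^T)\bar U\|\le C\epsilon_0$ and, for each $i$,*
$$\big\|[\bar U-(U+\mathcal EU\Lambda^{-1})W](i,:)\big\|\le C\Big[\sum_{l\ge2}\Big(\frac2\lambda\Big)^l\|(F_lU)(i,:)\|+\frac{\epsilon_0}\lambda\|(\mathcal EU)(i,:)\|+\zeta\|U(i,:)\|\Big].$$

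**Proof.** Put $Z=\mathrm{diag}(z_k)$ and $M=\Lambda U^TQZ^{-1}$. The hypothesis reads
$$Q=\sum_{l\ge0}F_lUMZ^{-l}.\tag{P.8}$$
Thus $\|Q-UM\|\le C\epsilon_0\|M\|$, and so $\|M\|\le2$. In the spectral norm, (P.8) gives $U^TQ=M+O(\zeta)$ and $(I-UU^T)Q=O(\epsilon_0)$.

The claim does not depend on the basis, so take $\bar U=QH$ with $H=(Q^TQ)^{-1/2}$. The singular values of $U^T\bar U$ are $1+O(\epsilon_0^2)$, and hence $MH=W+O(\zeta)$. Moreover,
$$MZ^{-1}-\Lambda^{-1}M=(M-U^TQ)Z^{-1}.$$
Since $\zeta\le C\epsilon_0$, it follows that $MZ^{-1}H=\Lambda^{-1}W+O(\epsilon_0/\lambda)$. Multiply (P.8) by $H$ and substitute these two estimates into the terms $l=0,1$. ∎

**Proof of Theorem 2.** Each row of $\mathcal E_tU$ is a martingale with increments at most $b\epsilon_U$ and total conditional variance at most $r\sigma^2$. Also $\sum_e(U^TS_eU)^2\preceq2rI$. By Lemma 2, with probability at least $1-Cn^{-\tau}$,
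$$\|\mathcal EU\|_{2,\infty}+\|U^T\mathcal EU\|\le C\lambda\varphi.\tag{P.9}$$
Work on this event and on that of Proposition 3. By Cauchy's estimate, the Taylor coefficients $G^{[l]}$ of $G$ satisfy
$$\|G^{[l]}U\|_{2,\infty}\le C(L/c_1)^l\big(\epsilon_U+\sigma\sqrt{r\ell}/L\big).\tag{P.10}$$
Here $G^{[1]}=\mathcal E_T$ and $G^{[2]}=\mathcal E_T^2-\mathrm{diag}(\mathcal E_T^2)$. Since $\|\mathrm{diag}(\mathcal E_T^2)\|\le s^2$ and $\|\mathcal E^2-\mathcal E_T^2\|\le3\sigma s$,
$$\lambda^{-2}\|\mathcal E^2U\|_{2,\infty}\le C(\epsilon_*^2\epsilon_U+\epsilon_*\varphi).$$
Apply Lemma 1 with $F_l=\mathcal E^l$, $Q=\widehat U$, and the corresponding eigenvalues as $z_k$. Weyl's inequality gives $|z_k|\ge\lambda/2$. The terms with $l\ge3$ sum to at most $C\epsilon_0^3$. ∎

**Proof of Theorem 1.** Work on the same events. Since $\|Y\|_\infty\le\sigma$, we have $\|Y\|_{2,\infty}\le s$ and $\|\widehat Y\|_{2,\infty}\le3s$. Also $\lambda\le n\sigma$, so $\epsilon_0\ge n^{-1/2}$.

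*The roots.* For real $|z|\ge\lambda/2$, write
$$A(z)=z\mathcal B(\widehat Y/z)=zI-\widehat Y+\sum_{l\ge2}B_lz^{1-l}.$$
The absolute row sums of $B_l$ are at most $(3s)^l$, so $\|B_l\|\le(3s)^l$. Therefore $\|A(z)-(zI-Y)\|<\lambda/2$ and $A'(z)=I+O(\epsilon_0^2)$. The eigenvalues of $A(z)$ thus increase strictly on both half-lines.

Let $Y$ have $r_+$ positive and $r_-$ negative eigenvalues. By Weyl's inequality, $A(\pm\lambda/2)$ are nonsingular, $A(\lambda/2)$ has $r_+$ negative eigenvalues, and $A(-\lambda/2)$ has $r_-$ positive ones. Since $A(z)/z\to I$ at infinity, there are exactly $r$ roots $z_k$ with $|z_k|\ge\lambda/2$, counted with multiplicity. These are the roots selected by Algorithm 1.

*Near-orthogonality.* In each kernel, choose a basis that is orthonormal for the form $A'(z_k)$. Collect these vectors in $Q$. If $z_k\ne z_{k'}$, then $q_k^T[A(z_k)-A(z_{k'})]q_{k'}=0$. Dividing by $z_k-z_{k'}$ and combining the two cases gives
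$$Q^TQ-\sum_{l\ge2}\sum_{a=1}^{l-1}Z^{-a}Q^TB_lQZ^{-(l-a)}=I,\qquad Z=\mathrm{diag}(z_k).$$
Hence $\|Q^TQ-I\|\le C\epsilon_0^2\|Q\|^2$, which implies $\|Q^TQ-I\|\le C\epsilon_0^2$.

*The resolvent.* Put $F(w)=(I-w\mathcal E+\mathcal C(w\widehat Y))^{-1}$. The equation $A(z_k)q_k=0$ is equivalent to $q_k=z_k^{-1}F(1/z_k)Yq_k$. By (P.1), $F$ is analytic and bounded on $|w|\le c/s$. All hypotheses of Lemma 1 therefore hold.

Let $|w|\le4/\lambda$, and consider the symmetric matrix
$$N=F^{-1}-G^{-1}=-w\,\mathrm{diag}(\mathcal E)+\mathcal C(w\widehat Y)-\mathcal C(w\mathcal E).$$
By (P.2) and $\|Y\|_{2,\infty}\le\kappa\lambda\epsilon_U$,
$$\|N\|\le\|N\|_{1,\infty}\le C\big(\sigma+\epsilon_0\|Y\|_{2,\infty}\big)/\lambda\le C\epsilon_0\min(\epsilon_0,\kappa\epsilon_U).$$
Summing (P.10) over $l\ge2$ gives
$$\|GU-U-w\mathcal E_TU\|_{2,\infty}\le C(\epsilon_*^2\epsilon_U+\epsilon_*\varphi).$$
In particular, $\|GU\|_{2,\infty}\le C(\epsilon_U+\varphi)$. Now use the identity $FU-GU=-NFU-(G-I)NFU$ and the bound $\|G-I\|\le C\epsilon_0$:
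$$\|FU-GU\|_{2,\infty}\le C\epsilon_0^2\|FU\|_{2,\infty}+C\kappa\epsilon_0^2\epsilon_U .$$
Bound $\|FU\|_{2,\infty}$ by the triangle inequality and absorb the resulting multiple of the left side. Since also $|w|\sigma\le C\epsilon_0^2$, we obtain
$$\|F(w)U-U-w\mathcal EU\|_{2,\infty}\le C(\kappa\epsilon_*^2\epsilon_U+\epsilon_*\varphi).$$
By Cauchy's estimate on $|w|=4/\lambda$, the same bound holds for $\sum_{l\ge2}(2/\lambda)^l\|F_lU\|_{2,\infty}$. Lemma 1 and (P.9) complete the proof. ∎

### B. Proofs of statements in Section III

**Proof of Theorem 3.** Put $N=n+m$. Under A5, the usual net arguments give, with probability at least $1-CN^{-\tau}$,
$$\|\Xi\|\le C\sigma\sqrt N,\qquad\|\Xi V\|_{2,\infty}+\|U^T\Xi V\|\le C\sigma\sqrt{r\ell}.\tag{P.11}$$

Let $Y$ and $\mathcal E$ be the dilations of $X$ and $\Xi$. The linear approximation in Lemma 1 is $I+\mathcal EY^+$ applied to an orthonormal basis of the range of $Y$, and any such basis may be used. For the basis $\mathrm{diag}(U,V)$, it equals
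$$\mathrm{diag}\big(U+\Xi VD^{-1},\;V+\Xi^TUD^{-1}\big).$$
Conjugation by $\mathrm{diag}(I_n,-I_m)$ maps $\mathcal B(\widehat Y/z)$ to $\mathcal B(-\widehat Y/z)$. The estimated space therefore splits as claimed. Both parts have dimension $r$, by the first conclusion of Lemma 1. The polar factor is then block diagonal, so bounds for the dilation give bounds for $U$. The same holds for the SVD.

*Assumption A3.* Let $b=C\sigma\sqrt\ell$, and let $\xi$ be the entry revealed at step $t$. Put $m_t=\mathbb E[\xi1\{|\xi|\le b\}\mid\mathcal F_{t-1}]$, so that $|m_t|\le\sigma N^{-\tau-3}$. Using an independent coin, replace $\xi$ by $-b\,\mathrm{sign}(m_t)$ with probability $|m_t|/(b+|m_t|)$, and by $\xi1\{|\xi|\le b\}$ otherwise.

The new variable is conditionally centered, is bounded by $b$, and has conditional variance at most $2\sigma^2$. The modified dilation therefore satisfies A1. It equals the original one with probability at least $1-CN^{-\tau-1}$.

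For a fixed unit vector $x$, the process $x^T\mathcal E_tx$ is a sub-Gaussian martingale with variance proxy $2\sigma^2$. The maximal inequality and a net show that one can take $s=C\sigma\sqrt N$. Hence $\epsilon_*\le C\epsilon\ell^{1/4}$. Since also $b\ell\mu\le C\sigma\sqrt\ell$, Theorems 1 and 2 give (a) and (b).

*Assumption A4.* Let $\xi_t$ be the rows of $\Xi$. Then
$$(\Xi\Xi^TU)(i,:)=\|\xi_i\|^2U(i,:)+\sum_{t<i}\langle\xi_i,\xi_t\rangle U(t,:)+\sum_{t>i}\langle\xi_i,\xi_t\rangle U(t,:).$$
Given the rows before $i$, the first sum is sub-Gaussian in $\mathbb R^r$, with parameter $\sigma$ times the spectral norm of those rows. Given the rows up to $i$, the second sum is $\sigma\|\xi_i\|$-sub-Gaussian. With the required probability, both sums are at most $C\sigma^2\sqrt{Nr\ell}$ for all $i$. Apply Lemma 1 to the rows $i\le n$, with $F_l=\mathcal E^l$ and $s=C\sigma\sqrt N$. The terms with $l\ge3$ contribute at most $C\epsilon^3$. ∎

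### C. Proofs of statements in Section IV

By scaling, take $\sigma=1$.

**Proof of Proposition 2.** Revealing the entries row by row verifies A3 and A4. Let $(\hat d,\hat u,\hat v)$ be the leading singular triple of $\widehat X$. The Neumann series for the dilation gives
$$\hat u=\frac\lambda{\hat d}\sum_{l\ge0}\Big(\frac{\Xi\Xi^T}{\hat d^2}\Big)^l\Big[(v^T\hat v)\,u+(u^T\hat u)\frac{\Xi v}{\hat d}\Big].$$
By (P.11), the numbers $\lambda/\hat d$, $v^T\hat v$ and $u^T\hat u$ are $1+O_P(\epsilon)$. The terms of degree at least four in $\Xi$ contribute $O_P(\epsilon^4)$. Also $(\Xi v)(1)=O_P(1)$ and $(\Xi\Xi^Tu)(1)=O_P(\sqrt n)$.

It remains to evaluate
$$(\Xi\Xi^T\Xi v)(1)=\sum_t\langle\xi_1,\xi_t\rangle\langle\xi_t,v\rangle .$$
The term $t=1$ is $O_P(n)$. Given $\xi_1$, the other terms are independent, with total variance at most $Cn\|\xi_1\|^2$. Let $s_j^2\in\{1,1/2\}$ be the variance in column $j$. The total conditional mean is
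$$\frac{n-1}{\sqrt n}\sum_j\xi_1(j)s_j^2=-n^{3/2}\big((8\pi)^{-1/2}+o_P(1)\big),$$
by the law of large numbers. Division by $\lambda^3$ proves the claim. ∎

**Proof of Theorem 4.**

*Upper bounds.* Since $\epsilon\sqrt{\log n}\le1$, we have $R\le C\varphi$ on $\mathcal X$. Under A2, [1, Theorem 5] bounds the error of the SVD by $C(\varphi+\epsilon\varphi+\epsilon^2\mu_n)\le C\varphi$. Under A3 or A4, Theorem 3(b) gives $C(\varphi+\epsilon^3)$. Under A5, Lemma 1 and (P.11) give $C(\varphi+\epsilon^2)$. The zero estimator has risk at most $\mu_n$.

It remains to attain $\varphi$ under A3. If $\epsilon\le n^{-1/4}$, then $\epsilon^3\le\varphi$ and the SVD suffices. Otherwise $\|X\|_\infty\le2\lambda\mu_n^2\le1$, and Theorem 3(a) applies.

*The lower bound $\varphi$.* Independent standard Gaussian errors belong to all four classes. Take $v=n^{-1/2}1_n$ and the $n$ signals $\lambda(v+c_0\varphi\,\mathbf e_i)v^T$, where $c_0$ is a small constant. Up to sign, their left singular vectors are at distance at least $c_0\varphi/2$ in the maximum norm. The pairwise Kullback–Leibler divergences equal $c_0^2\log n$. Fano's inequality gives the bound.

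*The SVD under A3.* If $\epsilon^3\le\varphi$, the preceding bound suffices. Otherwise Proposition 2 gives $\|\hat u-u\|_\infty\ge c\epsilon^3$ with probability tending to one. Changing the sign does not help. Indeed, $\|\hat u+u\|_\infty\ge n^{-1/2}$, and hence $\|\hat u-u\|_\infty\le3\|\hat u+u\|_\infty$.

*All estimators under A4.* We construct two priors, indexed by $\rho=0$ and $\rho=c_0\min(\epsilon^2,\mu_n/\epsilon)$. Let $X=ag^T$, where
$$g\sim N(0,I/n),\qquad a_1=\rho\sqrt{n/2},\qquad a_2,\dots,a_n\sim N(0,\epsilon^{-2}),$$
all independently. Let the first row of errors be $\xi_1\sim N(0,(1-\rho^2)I/2)$.

The rescaled first observation $y=\sqrt{2/n}\,(a_1g+\xi_1)$ has law $N(0,I/n)$, and $\mathrm{Cov}(g,y)=\rho I/n$. Therefore
$$f=\frac{g-\rho y}{\sqrt{1-\rho^2}}$$
has law $N(0,I/n)$ and is independent of $y$. In particular, the law of $(y,f)$ does not depend on $\rho$.

Let $\Omega$ be the event that $\|g\|\le2$ and $\|y\|\le2$. Given $(a,g,\xi_1)$, let the remaining rows of errors be independent $N(0,\Sigma)$, where
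$$\Sigma=\tfrac12I+1_\Omega\,\epsilon^{-2}\big(ff^T-gg^T\big).$$
On $\Omega$ we have $\|ff^T-gg^T\|\le C\rho$, so $0\preceq\Sigma\preceq I$ for small $c_0$. Thus A4 holds for every fixed $(a,g)$.

Now integrate out $a_2,\dots,a_n$. Given $(g,y)$ in $\Omega$, rows $2,\dots,n$ of $\widehat X$ are independent centered Gaussians with covariance
$$\epsilon^{-2}gg^T+\Sigma=\epsilon^{-2}ff^T+\tfrac12I .$$
Since $\mathbb P(\Omega)\to1$, the laws of $\widehat X$ under the two priors are at total variation distance $o(1)$.

Under both priors, $X\in\mathcal X$ with probability tending to one. Under the first, $u(1)=0$. Under the second,
$$|u(1)|=a_1/\|a\|=(1+o_P(1))\,\rho\epsilon/\sqrt2\asymp\min(\epsilon^3,\mu_n).$$
Under one of the priors, every estimator of $|u(1)|$ therefore makes an error of this order with probability at least $1/2-o(1)$.

*All estimators under A5.* Let $X=ag^T$ with $g\sim N(0,I/n)$. Put $a^0=\lambda n^{-1/2}(0,1,\dots,1)^T$. Take either $a=a^0$ or $a=a^0+c_0\lambda\min(\epsilon^2,\mu_n)\mathbf e_1$. Let the columns of $\Xi$ be independent centered Gaussians with covariance
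$$\tfrac12I+n^{-1}\big(a^0(a^0)^T-aa^T\big).$$
For small $c_0$ this matrix lies between $0$ and $I$, so A5 holds. After integrating out $g$, the law of $\widehat X$ is the same in both cases. The two values of $|u(1)|$ differ by a quantity of order $\min(\epsilon^2,\mu_n)$, and we conclude as before.

Since $\varphi\le\mu_n$, these bounds together give all entries of Table 1. ∎

### D. Proofs of statements in Section V

**Proof of Corollary 1.** In (a), Theorem 3(b) gives $\|\hat u-u\|_\infty=o(n^{-1/2})$. In (b), Proposition 2 shows that $\hat u(1)<0<u(1)$. On the other hand, $\|\hat u-u\|=O_P(\epsilon)$, so all but $o(n)$ of the signs are correct. The clustering is therefore imperfect even after a global change of sign.

In (c), we have $R=o(n^{-1/2})$. A union bound gives $\|\Xi v\|_\infty\le\sigma\sqrt{(2+\delta/2)\log n}$ with probability tending to one. Theorem 3(a) then yields $\|\tilde u-u\|_\infty<n^{-1/2}$ for a suitable sign of $\tilde u$. ∎

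**Proof of Corollary 2.** Here $d_1R/\sigma=O(\epsilon\ell+\ell/\sqrt n)\to0$. By Theorem 3(a), the statistic equals $\sigma^{-1}(\Xi V)(i,:)+o_P(1)$. The leading term is a martingale sum whose predictable covariance converges to $\Sigma$. The Lindeberg condition holds because the entries are conditionally sub-Gaussian and $\epsilon_V\to0$. The martingale central limit theorem completes the proof. ∎

### E. Supplementary inequalities

**Lemma 2.** *Let $M_t$ be a martingale with $M_0=0$ whose increments satisfy $\|\Delta M_t\|\le J$, and let $x>0$.*

*(a) (Pinelis [17].) Suppose that $M_t$ takes values in a Hilbert space and that $\sum_t\mathbb E[\|\Delta M_t\|^2\mid\mathcal F_{t-1}]\le v$ almost surely. Then $\max_t\|M_t\|\le C(\sqrt{vx}+Jx)$ with probability at least $1-2e^{-x}$.*

*(b) (Tropp [18].) Suppose that $M_t$ is a real symmetric $d\times d$ matrix and that $\sum_t\mathbb E[(\Delta M_t)^2\mid\mathcal F_{t-1}]\preceq vI$ almost surely. Then the same bound holds in the spectral norm with probability at least $1-2de^{-x}$.*

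The last lemma is a row-wise form of the pathwise Doob inequality [16].

**Lemma 3.** *Let $y_0=0,y_1,y_2,\dots$ be complex matrices with $n$ rows. Put*
$$b_t(j,:)=y^*_{t-1}(j)\,\frac{y_{t-1}(j,:)}{\|y_{t-1}(j,:)\|},$$
*with $0/0=0$. Then, for every $t$,*
$$\|y^*_t\|^2\le2\|y^*_t\|\,\|y_t\|_F-2\,\mathrm{Re}\sum_{u\le t}\langle b_u,y_u-y_{u-1}\rangle .$$

**Proof.** Fix a row $j$. Let $x_u=\|y_u(j,:)\|$ and $m_u=\max_{v\le u}x_v$. Considering the cases $m_u=m_{u-1}$ and $m_u=x_u$ separately, we get
$$(m_u^2-2m_ux_u)-(m_{u-1}^2-2m_{u-1}x_{u-1})\le-2m_{u-1}(x_u-x_{u-1}).$$
By convexity of the norm, the right side is at most $-2\,\mathrm{Re}\langle b_u(j,:),y_u(j,:)-y_{u-1}(j,:)\rangle$. Sum over $u$ and $j$, and apply the Cauchy–Schwarz inequality. ∎
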